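\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{N_{[\,]}}

\begin{document}

\title[Entropy of Convex Functions]{Entropy of Convex Functions on Polytopes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A41, 41A46; Secondary 52A27, 52B11}
\keywords{metric entropy, bracketing entropy, convex functions, Moreau envelope, Whitney covering}

\begin{abstract}
Let $\Omega\subset\R^d$ be a convex polytope of unit volume that is triangulated
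into $m$ simplices, and let $1\le p<r\le\infty$. Gao and Wellner proved that the
convex functions in the unit ball of $L^r(\Omega)$ have $\eps$-entropy at most
$Cm\eps^{-d/2}$ in $L^p(\Omega)$, and that no convex body admits a smaller
exponent. We give a short, self-contained proof. One fixed covering of the simplex
by parallelepipeds replaces their recursion over polytopes with a geometric series.
The same argument bounds the bracketing entropy for every $r$. We also give short
derivations of their bounds for general convex bodies.
\end{abstract}

\maketitle

\section{Introduction}

For a class $\cF$ of functions in $L^p$, let $N(\eps,\cF,\|\cdot\|_p)$ count the
closed $\eps$-balls in a smallest covering of $\cF$. Its logarithm is the metric
entropy of Kolmogorov and Tihomirov \cite{KT}, which among other things governs how
fast a member of $\cF$ can be estimated from data \cite{Birge,YB}. A bracket $[l,u]$
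consists of the functions $f$ with $l\le f\le u$ everywhere, and its size is
$\|u-l\|_p$. Covering $\cF$ by brackets of size at most $\eps$ defines the
bracketing number $\Nb(\eps,\cF,\|\cdot\|_p)$, which is at least
$N(\eps,\cF,\|\cdot\|_p)$.

This paper concerns the class $\cC_r(\Omega)$ of convex functions
$f:\Omega\to\R$ with $\|f\|_r\le1$. Here $\Omega\subset\R^d$ is a convex body,
that is, a compact convex set with interior points. We write $|\Omega|$ for its
volume, and throughout
\[
1\le p<r\le\infty,\qquad \frac1q=\frac1p-\frac1r .
\]
When $r<\infty$, the ends of a bracket may be infinite on a null set. This is
unavoidable, since a convex function can be raised at will at an extreme point.

We begin with the earlier work. Bronshtein \cite{Br}, sharpening Dudley \cite{Du},
found the rate $\eps^{-d/2}$ in the supremum norm for uniformly bounded, uniformly
Lipschitz convex functions. Without the Lipschitz condition, the difficulty lies at
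the boundary of the domain. Bounded functions on an interval were treated by Gao
\cite{Gao} and Dryanov \cite{Dr}, and on a cube by Guntuboyina and Sen \cite{GS}.
Guntuboyina \cite{Gu} extended the result for cubes to $r<\infty$. Polytopes were
treated by Gao and Wellner \cite{GW} and, for $r=\infty$, independently by Doss
\cite{Doss}. In dimension $d>1$, all of these upper bounds rest on Bronshtein's theorem.

Our aim is a simple proof of the main theorem of Gao and Wellner
\cite[Theorem~1.1]{GW}, on which their other upper bounds are built.

\begin{theorem}[Gao and Wellner]\label{thm1}
Let $\Omega$ be a convex body in $\R^d$.

(i) For some $c>0$ depending only on $d$, and all $0<\eps<|\Omega|^{1/q}$,
\[
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\ge c\,|\Omega|^{\frac d{2q}}\eps^{-d/2}.
\]

(ii) Suppose that $\Omega$ is a union of $m$ $d$-simplices with disjoint interiors.
For some $C$ depending only on $d,p,r$, and all $\eps>0$,
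\[
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\le C\,m\,|\Omega|^{\frac d{2q}}\eps^{-d/2}.
\]
For a polytope with $v$ vertices one can take $m=O(v^{\lceil d/2\rceil})$.
The bound also holds for $\Nb$: for all $\eps>0$ if $r=\infty$, and for
$\eps\le2|\Omega|^{1/q}$ if $r<\infty$.
\end{theorem}

Part (i) is stated in \cite{GW} without a restriction on $\eps$. However,
H\"older's inequality gives $\|f\|_p\le|\Omega|^{1/q}$ on $\cC_r(\Omega)$, so $N=1$
outside the range above. The bracketing bound for $r<\infty$ is not in \cite{GW}.

The proof of (ii) in \cite{GW} removes a boundary layer from the polytope, cuts the
layer into polytopes that may have one more facet, renormalizes these, and solves a
recursion in $\eps$ and the number of facets. It needs a boxing lemma, an inradius
inequality, pointwise bounds on general convex bodies, and the entropy of convex sets
in the Hausdorff metric. We use none of these. Instead, we cover the interior of a
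simplex by parallelepipeds $Q$ whose triples stay inside the simplex, in such a way that
\[
\sum_Q|Q|^a<\infty\qquad\text{for every }a>0.
\]
The covering does not depend on $\eps$, $p$ or $r$. One affine invariant interior
estimate applies to each $Q$, and both the total error and the total entropy are
series of the displayed form. There is no induction, no cutoff at the boundary and no
parameter to optimize. Balls and brackets, and all values of $r$, are handled together.

For a general convex body $\Omega$, let $D_1,D_2,\ldots$ be a finite or infinite
sequence of $d$-simplices in $\Omega$ with disjoint interiors. For $0<t<1$, let $S(t)$
be the least $j$ such that $D_1,\ldots,D_j$ leave at most volume $t|\Omega|$
uncovered, or $\infty$ if there is no such $j$. The next two results correspond to
\cite[Theorems 1.4--1.6]{GW}. They play no part in the proof of Theorem~\ref{thm1},
which is contained in \S\S\ref{s:scale}--\ref{s:poly} and \S\ref{s:lower}.

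\begin{theorem}\label{thm2}
Let $0<\eps<1$, $\tau=2^{-2-q/p}\eps^q$ and $\beta=2q/(2q+d)$. For some $C$ depending
only on $d,p,r$,
\[
\log N(\eps|\Omega|^{1/q},\cC_r(\Omega),\|\cdot\|_p)
\le C\int_\tau^1\frac{S(t)}t\,dt
+C\eps^{-d/2}\Bigl(\int_\tau^1\Bigl(\frac{S(t)}t\Bigr)^{\beta}dt\Bigr)^{1/\beta}.
\]
If $r=\infty$, the right side also bounds
$\log\Nb(2\eps|\Omega|^{1/p},\cC_\infty(\Omega),\|\cdot\|_p)$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $\Omega$ be a convex body in the unit ball, and $0<\eps<1$. For some $C$ depending
only on $d,p,r$,
\[
\log N(\eps,\cC_r(\Omega),\|\cdot\|_p)\le C
\begin{cases}
\eps^{-(d-1)q/2}&\text{if }(d-1)q>d,\\
\eps^{-d/2}\,(\log(2/\eps))^{1+d/(2q)}&\text{if }(d-1)q=d,\\
\eps^{-d/2}&\text{if }(d-1)q<d.
\end{cases}
\]
If $r=\infty$, this also holds for $\Nb$. For the unit ball itself, the first and
third rates are attained as $\eps\to0$.
\end{theorem}

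In \cite{GW} the bracketing form of Theorem~\ref{thm2} is stated with $\eps$ in place
of $2\eps$. We obtain only the form above; the factor has no effect on the other two theorems.

\begin{remark}
Several ingredients are borrowed, although all are proved below. The interior estimate
is essentially Bronshtein's. We prove it with Moreau's envelope \cite{Mo}, the analogue
for functions of an outer parallel body, and the grid counting of \cite{KT}. A grid
argument of the same kind for Lipschitz convex functions appears in
\cite[Appendix~C.1]{RB}, and we claim no novelty for that step. Pieces that shrink toward
the boundary are used in \cite{Dr,GS,Gu,Doss}. The closest precedent for our
Whitney-type covering is the partitioning theorem for cubes in
\cite[Theorem~3.1]{Gu}, which is applied there to an $\eps$-dependent grid and calls on
the theorem of \cite{GS} in each cell. The rounding device in Lemma~\ref{combine}, the
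weights in \S\ref{s:general} and the caps in \S\ref{s:ball} come from \cite{GW}. The
functions in \S\ref{s:lower} are a variant of those in \cite{GS}.
\end{remark}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that depend at most on $d,p,r$ and
may change from line to line. For $x\in\R^d$, $|x|$ is the Euclidean norm. A \emph{box}
is an image $Q$ of $[-1,1]^d$ under an invertible affine map, and $kQ$ is its dilate by
the factor $k$ about its center.

\subsection{Scaling}\label{s:scale}
We first note that the problem is affine invariant. Let $T$ be an invertible affine map
that multiplies volumes by $J$. The map $f\mapsto J^{1/r}f\circ T$ takes
$\cC_r(T\Omega)$ onto $\cC_r(\Omega)$, preserves order, and multiplies $L^p$ distances
by $J^{-1/q}$. Hence $N(\delta|\Omega|^{1/q},\cC_r(\Omega),\|\cdot\|_p)$ does not change
when $\Omega$ is replaced by $T\Omega$, and the same is true of $\Nb$.

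\subsection{Inside a Box}
This subsection contains the interior estimate, which is the only place in the proof of
Theorem~\ref{thm1}(ii) where convexity of the functions is used.

\begin{lemma}[Interior Estimate]\label{interior}
Let $Q$ be a box, and let $\cF$ be the class of convex functions $f$ on $3Q$ such that
the mean of $|f|$ over $3Q$ is at most $M$. For every $\delta>0$, the restrictions of
these functions to $Q$ are covered by at most $\exp(C(M/\delta)^{d/2})$ brackets $[l,u]$
with $u-l\le\delta$ on $Q$. The constant $C$ depends only on $d$.
\end{lemma}

\begin{proof}
After an affine change of variables and multiplication by a constant, we may assume
that $Q=[-1,1]^d$ and $M=6^{-d}$. Thus $\int_{3Q}|f|\le1$ for $f\in\cF$.

\emph{Bounds.} Let $x\in2Q$. By Jensen's inequality, $f(x)$ is at most the mean of $f$
over $x+Q$, so $f(x)\le1$. Integrating $f(x)\ge2f(\frac{x+z}2)-f(z)$ over $z\in3Q$ gives
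$6^df(x)\ge-2^{d+1}-1$. Hence $|f|\le1$ on $2Q$. One bracket therefore suffices if
$\delta\ge2$, and we assume $\delta<2$.

\emph{Smoothing.} Consider the Moreau envelope
\[
\tilde f(y)=\min_{x\in Q}\bigl\{f(x)+\tfrac12|x-y|^2\bigr\},\qquad y\in3Q,
\]
whose values lie in $[-1,1+2d]$. It is convex, as a partial minimum of a jointly convex
function. Also $\tilde f(y)-\frac12|y|^2$ is concave, as a minimum of affine functions.
So for every convex combination $y=\sum\lambda_jy_j$ of points of $3Q$,
\begin{equation}\label{jensen}
0\le\sum\lambda_j\tilde f(y_j)-\tilde f(y)\le\tfrac12\sum\lambda_j|y_j-y|^2 .
\end{equation}
Given $x\in Q$, let $\xi$ be a subgradient of $f$ at $x$, and put $y=x+\xi$. Since
$\pm\xi_i\le f(x\pm e_i)-f(x)\le2$, we have $y\in3Q$. The function minimized in
$\tilde f(y)$ has subgradient $0$ at $x$, so $\tilde f(y)=f(x)+\frac12|\xi|^2$. For any
$g\in\cF$ we have $\tilde g(y)\le g(x)+\frac12|\xi|^2$. Subtracting, and then exchanging
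$f$ and $g$, we get
\begin{equation}\label{recover}
\sup_Q|f-g|\le\sup_{3Q}|\tilde f-\tilde g| .
\end{equation}

\emph{Counting.} Let $n=\lceil\sqrt{(d+2)/\delta}\,\rceil$, and attach to $f$ the array
of integers $\lfloor n^2\tilde f(z)\rfloor$, $z\in3Q\cap n^{-1}\Z^d$. Suppose that $f$
and $g$ have the same array. Writing $y\in3Q$ as a convex combination of the vertices of
its grid cell, we get from \eqref{jensen} that
$|\tilde f(y)-\tilde g(y)|\le(1+d/2)n^{-2}\le\delta/2$. By \eqref{recover}, $f$ lies in
$[g-\delta/2,g+\delta/2]$ on $Q$. So one bracket for each array is enough.

The grid consists of $(6n+1)^{d-1}$ rows parallel to $e_1$, each with $6n+1$ points. By
\eqref{jensen}, the second differences of $n^2\tilde f$ along a row lie in $[0,1]$, so
those of the array lie in $\{-1,0,1,2\}$. A row is determined by its first two entries
and its second differences. This leaves at most $((2d+2)n^2+1)^2\,4^{6n-1}\le e^{Cn}$
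possibilities for each row, and at most $\exp(Cn^d)\le\exp(C\delta^{-d/2})$ arrays.
\end{proof}

\subsection{On a Simplex}
We now cover a simplex by boxes and add up the interior estimates.

\begin{lemma}[Covering]\label{cover}
The interior of a $d$-simplex $D$ is covered by a countable family $\cQ$ of boxes such
that $3Q\subset D$ for each $Q\in\cQ$, and $\sum_{Q\in\cQ}|Q|^a<\infty$ for every $a>0$.
\end{lemma}

\begin{proof}
Each vertex of $D$ is the origin of affine coordinates in which
$D=\{x:x_i\ge0,\ \sum x_i\le1\}$. Every point of $D$ has a barycentric coordinate that
is at least $1/(d+1)$, so it satisfies $\sum x_i\le d/(d+1)$ in one of these $d+1$
systems. It is therefore enough to fix one system and cover the interior points that
satisfy this inequality.

Let $\rho=1+\frac1{2d}$. The intervals $I_k=[\rho^{-k},\rho^{1-k}]$, $k\ge1$, cover
$(0,1]$, and their triples are $3I_k=[(1-\frac1{2d})\rho^{-k},(1+\frac1d)\rho^{-k}]$.
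Take all boxes $Q=I_{k_1}\times\cdots\times I_{k_d}$ that contain a point $x$ with
$\sum x_i\le d/(d+1)$. Every $z\in3Q$ then has $0<z_i\le(1+\frac1d)x_i$, so $z\in D$.
In these coordinates, $\sum|Q|^a\le(\sum_{k\ge1}\rho^{-ka})^d<\infty$.
\end{proof}

\begin{lemma}[Simplex]\label{simplex}
For every $d$-simplex $D$ and every $\delta>0$,
\[
\log\Nb(\delta|D|^{1/q},\cC_r(D),\|\cdot\|_p)\le C\delta^{-d/2}.
\]
\end{lemma}

\begin{proof}
By \S\ref{s:scale} we may take $D$ to be the standard simplex. Let $\cQ$ be the family
in Lemma~\ref{cover}. For $f\in\cC_r(D)$ and $Q\in\cQ$, H\"older's inequality bounds the
mean of $|f|$ over $3Q$ by $M_Q=|Q|^{-1/r}$. Apply Lemma~\ref{interior} on $Q$ with
width $\delta_Q=\delta M_Q|Q|^{-1/(2q)}$, and let $N_Q$ be the number of brackets
obtained. Then
\begin{align*}
\sum_Q\log N_Q&\le C\delta^{-d/2}\sum_Q|Q|^{d/(4q)}\le C\delta^{-d/2},\\
\sum_Q\delta_Q^p\,|Q|&=\delta^p\sum_Q|Q|^{p/(2q)}\le C\delta^p .
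\end{align*}
In particular, $N_Q=1$ for all but finitely many $Q$. Enumerate $\cQ$ and choose one
bracket on each box. At an interior point of $D$, use the bracket of the first box that
contains it. On $\partial D$, use $[-\infty,\infty]$, or $[-1,1]$ if $r=\infty$. This
produces at most $\prod N_Q\le\exp(C\delta^{-d/2})$ brackets of size at most $C\delta$,
and they cover $\cC_r(D)$. Replacing $\delta$ by a constant multiple gives the lemma.
\end{proof}

\subsection{Combining Simplices}
To keep the dependence on $m$ linear, we record roughly how $\int|f|^r$ is shared among
the simplices.

\begin{lemma}\label{combine}
Let $D_1,\ldots,D_m\subset\Omega$ be $d$-simplices with disjoint interiors and union
$U$. Let $\delta_1,\ldots,\delta_m>0$ and $\eta=2(\sum\delta_i^q|D_i|)^{1/q}$. Then
\[
\log\Nb(\eta,\cC_r(\Omega)|_U,\|\cdot\|_{L^p(U)})\le m\log4+C\sum_{i=1}^m\delta_i^{-d/2}.
\]
\end{lemma}

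\begin{proof}
For $f\in\cC_r(\Omega)$, put $k_i=1+\lfloor m\int_{D_i}|f|^r\rfloor$ and
$b_i=(k_i/m)^{1/r}$. If $r=\infty$, put $k_i=b_i=1$. Then $\sum k_i\le2m$,
$\|b\|_{\ell^r}\le2$, and $f|_{D_i}\in b_i\,\cC_r(D_i)$. The partial sums of the $k_i$
form a subset of $\{1,\ldots,2m\}$, so at most $4^m$ vectors $b$ occur. For each of
them, Lemma~\ref{simplex} covers $b_i\,\cC_r(D_i)$ by at most $\exp(C\delta_i^{-d/2})$
brackets of size at most $b_i\delta_i|D_i|^{1/q}$. Paste these together in all possible
ways. By H\"older's inequality, the resulting brackets have size at most
\[
\Bigl(\sum\bigl(b_i\delta_i|D_i|^{1/q}\bigr)^p\Bigr)^{1/p}
\le\|b\|_{\ell^r}\Bigl(\sum\delta_i^q|D_i|\Bigr)^{1/q}\le\eta.\qedhere
\]
\end{proof}

\subsection{Upper Bound for Polytopes: Theorem \ref{thm1}(ii)}\label{s:poly}
Let $\delta=\eps/(2|\Omega|^{1/q})$. If $\delta\le1$, Lemma~\ref{combine} with all
$\delta_i=\delta$ gives
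\[
\log\Nb(\eps,\cC_r(\Omega),\|\cdot\|_p)\le m\log4+Cm\delta^{-d/2}
\le Cm|\Omega|^{\frac d{2q}}\eps^{-d/2},
\]
and $N\le\Nb$. If $\delta>1$, the $\eps$-ball about $0$ covers the class, and for
$r=\infty$ so does the bracket $[-1,1]$, whose size is less than $\eps$. The statement
about $v$ is the known fact that a $d$-polytope with $v$ vertices has a triangulation
with $O(v^{\lceil d/2\rceil})$ simplices \cite[Corollary~2.3]{RS}. \qed

\subsection{General Upper Bound: Theorem \ref{thm2}}\label{s:general}
Here we use Lemma~\ref{combine} with unequal $\delta_i$. We may assume that
$|\Omega|=1$ and that the integrals are finite. Choose the integer $s\ge1$ with
$2\tau<2^{-s}\le4\tau$. Put $S_0=0$ and, for $1\le k\le s$,
\[
S_k=S(2^{-k}),\qquad w_k=(2^kS_k)^\beta,\qquad W=\sum_{j=1}^s2^{-j}w_j .
\]
Since $S$ is nonincreasing, $S_s\le2\int_\tau^1S(t)t^{-1}dt$ and
$W\le2\int_\tau^1(S(t)/t)^\beta dt$.

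Take $m=S_s$. The simplices $D_i$ with $S_{k-1}<i\le S_k$ have total volume at most
$2^{1-k}$, and there are at most $S_k=2^{-k}w_k^{1+d/(2q)}$ of them. Give them
$\delta_i=\frac\eps8(w_k/W)^{1/q}$. Then
\[
\eta\le2\cdot2^{1/q}\,\frac\eps8\le\frac\eps2,\qquad
\sum_{i\le m}\delta_i^{-d/2}\le(8/\eps)^{d/2}\,W^{1/\beta},
\]
so the number of brackets on $U$ is as required. Off $U$, approximate $f$ by $0$. The
error is $\|f\|_{L^p(\Omega\setminus U)}\le2^{-s/q}\le2^{-1/p}\eps$, and the total error
is at most $\eps$. If $r=\infty$, use the bracket $[-1,1]$ off $U$, which gives total
size at most $2\eps$. \qed

\subsection{Worst Case Upper Bound: Theorem \ref{thm3}}
For $d=1$ the result is part of Theorem~\ref{thm1}, so let $d\ge2$. We construct
simplices with
\begin{equation}\label{St}
S(t)\le Ct^{-(d-1)/2}
\end{equation}
by repeatedly halving a uniform mesh, in the spirit of the doubling of polygons in
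\cite[Example~1.3]{GW}. The claim is affine invariant. By \eqref{position} below and a
translation, we may assume that $\Omega$ lies between the balls of radii $c$ and $C$
about $0$. Its gauge $g(x)=\inf\{\lambda>0:x/\lambda\in\Omega\}$ is then convex,
$C$-Lipschitz, and at least $c$ on $\Gamma=\partial[-1,1]^d$.

For $k\ge0$ and $h=2^{-k}$, identify each facet of $\Gamma$ with $[-1,1]^{d-1}$ and cut
it along the hyperplanes $y_i\in h\Z$ and $y_i-y_j\in h\Z$. The cells are
$(d-1)$-simplices, each inside a cube of side $h$. There are $C2^{k(d-1)}$ of them, and
each level refines the one before. On the cone over each cell, let $g_k$ be the linear
function that agrees with $g$ at the vertices of the cell. Convexity gives
$g_k\ge g_{k+1}\ge g$, so the sets $P_k=\{g_k\le1\}$ increase and lie in $\Omega$.

In the cone over a cell of level $k+1$, both $P_k$ and $P_{k+1}$ are simplices with one
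vertex at $0$ and the other $d$ on the edges of the cone. Move these $d$ vertices
outward one at a time. Each move adds at most one simplex. Listing the simplices of
$P_0$ and then the added ones, level by level, we get a sequence in which $P_k$ is the
union of an initial segment of at most $C2^{k(d-1)}$ terms. Thus \eqref{St} follows once
we show that $|\Omega\setminus P_k|\le Ch^2$. Now
\[
|\Omega\setminus P_k|=\frac1d\int_\Gamma(g^{-d}-g_k^{-d})\le C\int_\Gamma(g_k-g).
\]
Let $y=\sum\lambda_jv_j$ lie in a cell with vertices $v_j$, and let $\xi$ be a
subgradient of $g$ at $y$. The function $G(z)=g(y+z)-g(y)-\xi\cdot z$ is convex and
nonnegative. With $a=dh$, each $v_j-y$ lies in the convex hull of the vectors $\pm ae_i$
parallel to the facet. Therefore
\[
g_k(y)-g(y)=\sum_j\lambda_jG(v_j-y)\le\sum_i\bigl[g(y+ae_i)-2g(y)+g(y-ae_i)\bigr].
\]
The $i$th term is $u(y)-u(y-ae_i)$, where $u(y)=g(y+ae_i)-g(y)$ satisfies $|u|\le Ca$.
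Its integral over $y_i\in[-1,1]$ reduces to two integrals of $u$ over intervals of
length $a$, and so is at most $Ca^2$. This proves \eqref{St}.

Return to the original $\Omega$, for which $|\Omega|^{1/q}\le2^d$, and apply
Theorem~\ref{thm2} with $2^{-d-1}\eps$ in place of $\eps$. Then $\tau=c\eps^q$, and the
bound becomes
\[
C\eps^{-(d-1)q/2}+C\eps^{-d/2}\Bigl(\int_\tau^1t^{-\beta(d+1)/2}dt\Bigr)^{1/\beta}.
\]
Since $\beta(d+1)/2-1$ has the sign of $(d-1)q-d$, and $1/\beta=1+d/(2q)$, evaluating
the integral gives the three upper bounds. \qed

\subsection{General Lower Bound: Theorem \ref{thm1}(i)}\label{s:lower}
We obtain many well separated functions by slicing small caps off a paraboloid. By
\S\ref{s:scale}, we may assume that $\Delta=\operatorname{conv}\{0,e_1,\ldots,e_d\}$ has
the largest volume among the simplices in $\Omega$. Replacing the vertex $e_i$ by
$x\in\Omega$ multiplies this volume by $|x_i|$, so
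\begin{equation}\label{position}
[0,1/d]^d\subset\Delta\subset\Omega\subset[-1,1]^d .
\end{equation}
Let $\mu$ be the uniform probability measure on $\Omega$, and let
$\delta=\eps|\Omega|^{-1/q}<1$. Multiplication by $|\Omega|^{1/r}$ shows that the
covering number $N$ in question is the $\delta$-covering number in $L^p(\mu)$ of the
convex functions with $\|f\|_{L^r(\mu)}\le1$. This class contains $\cC_\infty(\Omega)$.

For an integer $n\ge1$ and $h=1/(2dn)$, the cube $[0,1/d]^d$ contains $K=n^d$ disjoint
open balls of radius $h$, with centers $z_j$. For $A\subset\{1,\ldots,K\}$, put
\[
f_A(x)=\frac1{2d}\Bigl(|x|^2+\sum_{j\in A}\bigl(h^2-|x-z_j|^2\bigr)_+\Bigr).
\]
Then $2df_A$ is the maximum of $|x|^2$ and the affine functions $|x|^2+h^2-|x-z_j|^2$,
$j\in A$. So $f_A$ is convex, and $0\le f_A\le1$ on $\Omega$. The bumps have disjoint
supports, and each has integral $ch^{d+2}$. Hence, for some $c_0>0$ depending only on $d$,
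\[
\|f_A-f_B\|_{L^p(\mu)}\ge\|f_A-f_B\|_{L^1(\mu)}>2c_0n^{-2}
\quad\text{whenever }\#(A\triangle B)>K/4 .
\]
As in the Gilbert--Varshamov bound, a ball of radius $c_0n^{-2}$ therefore contains at most
\begin{equation}\label{GV}
\sum_{k\le K/4}\binom Kk\le3^{K/4}\Bigl(1+\frac13\Bigr)^K\le2^Ke^{-K/8}
\end{equation}
of the $2^K$ functions $f_A$. If $\delta\le c_0$, take
$n=\lfloor\sqrt{c_0/\delta}\rfloor$ to get
$\log N\ge n^d/8\ge2^{-d-3}(c_0/\delta)^{d/2}$. If $c_0<\delta<1$, the constants $1$ and
$-1$ need different balls, so $\log N\ge\log2\ge(c_0/\delta)^{d/2}\log2$. \qed

\subsection{Lower Bound for the Ball: Theorem \ref{thm3}}\label{s:ball}
The third rate is attained by Theorem~\ref{thm1}(i), so only the first remains. Let
$\Omega$ be the unit ball, $d\ge2$ and $0<h<1$. Choose $K\ge ch^{-(d-1)/2}$ unit vectors
$z_j$ at mutual distances at least $3\sqrt h$. The convex function
$\varphi_j(x)=(x\cdot z_j-1+h)_+/h$ maps $\Omega$ into $[0,1]$, and
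$\int_\Omega\varphi_j^p\ge ch^{(d+1)/2}$. It vanishes unless $|x-z_j|<\sqrt{2h}$ and
$|x|>1-h$. So the supports are disjoint and have total volume at most $Ch$. It follows
that $f_A=ch^{-1/r}\sum_{j\in A}\varphi_j$ belongs to $\cC_r(\Omega)$, and that
$\|f_A-f_B\|_p\ge ch^{1/q}$ when $\#(A\triangle B)>K/4$. By \eqref{GV}, the entropy at
radius $\eps=ch^{1/q}$, with a smaller $c$, is at least $K/8\ge c\eps^{-(d-1)q/2}$. \qed

\end{document}
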